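# ON THE THEOREM OF ARROW-BARANKIN-BLACKWELL FOR CONES WITHOUT BOUNDED BASE

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the boundedness of the base can be dropped from Fu's density theorem. Let $A$ be a weakly compact convex set in a locally convex space whose points are separated by a sequence of functionals. Let $\bar x$ be an exposed point of $A$, or a relative interior point of a finite-dimensional exposed face. Then $\bar x$ is a limit of positive proper efficient points, for every closed convex cone with a base that makes it efficient, if and only if the weak and original topologies of $A$ agree at $\bar x$. This yields characterizations of the Kadec-Klee property of strictly convex separable reflexive spaces, and of compactness and the Schur property in Fréchet spaces. For normal cones and suitable superreflexive seminorms, the distance to the positive proper efficient points is bounded by a local Szlenk index, sharply in $\ell_q$. In a Fréchet space defined by an increasing sequence of $\ell_{q_n}$-seminorms, $1<q_n<\infty$, the density theorem holds for all normal cones with a base exactly when the space has no infinite-dimensional Banach subspace.

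**Keywords** Positive proper efficient point, Point of continuity, Normal cone, Szlenk index, Fréchet space.

**2020 MR Subject Classification** 52A07, 46A04, 46B20, 90C29.

Arrow, Barankin and Blackwell [1] showed that every efficient point of a compact convex subset of $R^n$ is a limit of minimizers of strictly positive functionals. For compact convex sets this is true in every Hausdorff locally convex space and for every closed convex cone with a base [5]. For weakly compact convex sets, Jahn [7] and Petschke [12] obtained norm density when the base is bounded, and Fu [4] carried their theorem over to locally convex spaces. Ng and Zheng [11] treated a wider class of cones in normed spaces. One may instead place the hypothesis on the set: any cone with a base will do if the efficient point is a point of weak-to-strong continuity (see Gong [6], Bednarczuk and Song [2], and [3, Corollary 2.4]). Recently Daniilidis, De Bernardi and Miglierina [3] showed that some hypothesis is needed. They found a weakly compact convex subset of $\ell_2$ for which density fails with the natural cone, and observed that the Kadec-Klee property is destroyed in their example.

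We ask how much must be assumed of the set, or of the space, once the base may be unbounded. For arbitrary cones, Theorem 1 shows that continuity is necessary as well as sufficient at relative interior points of finite-dimensional exposed faces. Thus an isolated improper efficient point, as in [3], can be produced at every exposed point where continuity fails. For normal cones much less is needed (Theorem 2). In particular, there are reflexive Fréchet spaces in which density holds for the natural cone and all closed bounded convex sets, although the weak-to-strong lemma on which [4] rests is false (Theorem 3). We do not obtain a criterion covering arbitrary faces, and the condition in Theorem 2 is only sufficient.

We fix the terminology. Throughout, $X$ is a real Hausdorff locally convex space. By a *cone* we always mean a closed convex cone $C\ne\{0\}$ with a base, so that
$$C^{\#}=\{f\in X^*: f(c)>0 \text{ for all } c\in C\setminus\{0\}\}\neq\emptyset .$$
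For $A\subset X$ put
$$E(A,C)=\{x\in A: A\cap(x-C)=\{x\}\},$$
$$PS(A,C)=\{x\in A: f(x)=\min f(A)\text{ for some } f\in C^{\#}\}.$$
Clearly $PS(A,C)\subset E(A,C)$. We say that *density holds* for $A$ and $C$ if $E(A,C)\subset \mathrm{cl}\,PS(A,C)$, the closure being taken in the topology of $X$.

An *exposed face* of $A$ is the set where some $g\in X^*$ attains its minimum on $A$. A point $x\in A$ is a *point of continuity* of $A$ if every net in $A$ converging weakly to $x$ converges to $x$.

We use the theorem of [5] quoted above (see also [3, Theorem 2.1]): density holds for every compact convex set and every cone. Applied to the weak topology, it gives the following fact.

(W) *If $A$ is weakly compact and convex, then $PS(A,C)$ is weakly dense in $E(A,C)$. Hence every efficient point of continuity lies in $\mathrm{cl}\,PS(A,C)$.*

In the proofs we fix $\bar x\in A$ and pass to $M=\bar x-A$. Efficient points of $A$ then correspond to points $m$ with $M\cap(m+C)=\{m\}$, which we call *maximal*. The set $PS(A,C)$ corresponds to the set $P$ of points where some $f\in C^{\#}$ attains its maximum on $M$.

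**Theorem 1.** *Suppose that a sequence $(h_j)\subset X^*$ separates the points of $X$. Let $A$ be weakly compact and convex, let $F$ be a finite-dimensional exposed face of $A$, and let $\bar x$ be a relative interior point of $F$. The following are equivalent:*

(i) *$\bar x\in\mathrm{cl}\,PS(A,C)$ for every cone $C$ with $\bar x\in E(A,C)$;*

(ii) *$\bar x$ is a point of continuity of $A$.*

*If* (ii) *fails, there are a cone $C$ and a neighbourhood $U$ of $\bar x$ such that*
$$E(A,C)\cap U=F\cap U,\qquad PS(A,C)\cap U=\emptyset. \tag{1}$$
*When $X$ is normed, this cone can be chosen with nonempty interior.*

**Proof.** By (W), (ii) implies (i). Assume that (ii) fails. It suffices to construct $C$ and $U$ satisfying (1).

There is $g\in X^*$ with $g\le0$ on $M$ and $G:=\bar x-F=M\cap\ker g$. Write $t(m)=-g(m)$. The space $V=\mathrm{span}\,G$ is finite-dimensional, and $G$ is a neighbourhood of $0$ in $V$. Let $\pi$ be a continuous linear projection onto $V$, and put $Qz=z-\pi z$.

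The weak topology of $M$ is metrizable, because the $h_j$ separate points. So there are a continuous seminorm $p_0$ and a weakly null sequence in $M$ on which $p_0\ge2$. Its image under $\pi$ tends to $0$. Put $p=p_0\circ Q$. After discarding finitely many terms, every term $y$ satisfies
$$p(y)\ge1,\qquad -2\pi y\in G .$$
As $p$ vanishes on $V$, we have $t(y)>0$ for every term, and $t(y)\to0$ along the sequence. Set
$$R=\sup p(M)\ge 1,\qquad \kappa=\frac1{16R},\qquad \beta_k=\kappa^k .$$

We choose inductively terms $y_k$ of the sequence and functionals $f_k$ with $|f_k|\le p$ and $f_k(y_k)=p(y_k)$. We require that the numbers $t_k=t(y_k)$ decrease strictly, that $t_k\le\beta_k^2$, and that
$$|f_l(m)|\le\beta_{k+2}\ \ (l<k),\qquad |h_j(Qm)|\le\beta_{k+2}\ \ (j\le k) \tag{2}$$
whenever $m\in M$ and $t(m)\le t_k$. This can be done because the finitely many functionals in (2) vanish on $G$, while the weakly compact sets $\{m\in M:t(m)\le\tau\}$ decrease to $G$ as $\tau\downarrow0$.

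Let $b=\sum_{l\ge1}\beta_lf_l$. Then $|b|\le p$, so $b\in X^*$ and $b$ vanishes on $V$. Note that $\sum_l\beta_l\le1$ and $\sum_{l\ge k}\beta_l\le2\beta_k$. By (2),
$$b(y_k)\ge\beta_k-\beta_{k+2}-2R\beta_{k+1}\ge\tfrac34\beta_k. \tag{3}$$
If $k\ge2$, $m\in M$, $t(m)\le t_{k-1}$ and $p(m)\le\kappa/32$, then (2) also gives
$$b(m)\le\beta_{k+1}+2\beta_{k-1}p(m)\le\tfrac18\beta_k. \tag{4}$$

Since $b(y_k)/t_k\to\infty$, the functional $b$ is not a multiple of $g$. Choose $u,v\in X$ with
$$g(u)=0,\qquad b(u)=1,\qquad g(v)=1.$$
Choose $\varepsilon_j\in(0,1]$ so small that
$$\varepsilon_j\Big(|h_j(u)|+|h_j(v)|+\sup_{m\in M}|h_j(Qm)|\Big)\le\beta_{j+1},$$
and put $\rho(z)=\sup_j\varepsilon_j|h_j(z)|\in[0,\infty]$. Then $\rho(u),\rho(v)\le\frac14$. Using (2) for $j\le k-1$ and the choice of $\varepsilon_j$ for $j\ge k$, we obtain
$$\rho(Qm)\le\beta_{k+1}\le\tfrac1{16}\beta_k\qquad(k\ge2,\ m\in M,\ t(m)\le t_{k-1}). \tag{5}$$

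Now define
$$C=\{z\in X: g(z)\ge0,\ \rho(z)\le b(z)\}.$$
This is a closed convex cone containing $u$. Since $\rho$ vanishes only at $0$, we have $b\in C^{\#}$. If $X$ is normed, we may also require $\varepsilon_j\|h_j\|\le1$. Then $\rho$ is continuous, and $u+\tau v$ is an interior point of $C$ for small $\tau>0$.

Every $m\in G$ is maximal. Indeed, if $c\in C$ and $m+c\in M$, then $g(m+c)\ge0$, so $m+c\in G$ and $c\in V$. Hence $b(c)=0$ and $c=0$.

Consider the neighbourhood of zero
$$W=\{z: |g(z)|\le t_1,\ p(z)\le\kappa/32,\ 4\pi z\in G\}.$$
We show that no $m\in(M\cap W)\setminus G$ is maximal. Take $k\ge2$ with $t_k<t(m)\le t_{k-1}$. The point
$$m'=\tfrac12y_k+\tfrac14(4\pi m)+\tfrac14(-2\pi y_k)$$
belongs to $M$, and $c:=m'-m=\frac12Qy_k-Qm$. By (3)–(5),
$$g(c)=t(m)-\tfrac12t_k>0,\qquad b(c)\ge\tfrac14\beta_k,\qquad \rho(c)\le\tfrac3{32}\beta_k .$$
Thus $c\in C\setminus\{0\}$, and $m$ is not maximal.

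It remains to show that $P\cap G\cap W=\emptyset$. Suppose that $f\in C^{\#}$ attains its maximum on $M$ at $m\in G\cap W$. Since $m=\frac14(4m)+\frac34\cdot0$ and $4m\in M$, the maximum is also attained at $0$. So $f\le0$ on $M$, and hence $f=0$ on $V$. Put
$$c_k=Qy_k-\tfrac14\beta_ku+t_kv\qquad(k\ge2).$$
Then
$$g(c_k)=0,\qquad b(c_k)\ge\tfrac12\beta_k-t_k|b(v)|,\qquad \rho(c_k)\le\tfrac18\beta_k+t_k .$$
As $t_k\le\beta_k^2$, we have $c_k\in C$ for large $k$. Since $f(u)>0$, it follows that for large $k$
$$0\ge f(y_k)=f(Qy_k)\ge\tfrac14\beta_kf(u)-t_kf(v)>0,$$
a contradiction. So (1) holds with $U=\bar x-W$. $\square$

**Corollary 1.** *Let $X$ be a separable reflexive Banach space. Let $A\subset X$ be a closed bounded convex set with nonempty interior whose proper exposed faces are finite-dimensional. Density holds for $A$ and every cone if and only if every boundary point of $A$ is a point of continuity. In particular, if $X$ is strictly convex, density holds for its unit ball and every cone if and only if $X$ has the Kadec-Klee property.*

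**Proof.** Efficient points lie on the boundary, so sufficiency follows from (W).

Conversely, let $x$ be a boundary point, and let $x_\alpha\in A$ converge to $x$ weakly but not in norm. The point $x$ lies in a proper exposed face $F$. A relative interior point of $F$ can be written as $\bar x=\lambda x+(1-\lambda)x'$ with $x'\in F$ and $0<\lambda\le1$. The net $\lambda x_\alpha+(1-\lambda)x'$ shows that $\bar x$ is not a point of continuity, and Theorem 1 applies. $\square$

**Corollary 2.** *Let $K$ be a weakly compact convex subset of a Fréchet space $X$. Density holds for every closed convex subset of $K$ and every cone if and only if $K$ is compact. Consequently, density holds for all weakly compact convex subsets of $X$ and all cones if and only if every weakly null sequence in $X$ is null.*

**Proof.** Sufficiency is the theorem of [5].Suppose that $K$ is not compact. By Šmulian's theorem there are $x_n\in K$ converging weakly to some $\bar x$, with $y_n=\bar x-x_n$ staying outside a neighbourhood of zero.

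The sequence $(ny_n)$ is unbounded, hence not weakly bounded. So some $g\in X^*$ is nonzero at infinitely many $y_n$. Passing to a subsequence and changing the sign of $g$, we may assume $g(y_n)<0$ for all $n$. The set
$$M=\Big\{\sum a_ny_n: a_n\ge0,\ \sum a_n\le1\Big\}$$
is a weakly continuous image of a compact subset of $[0,1]^{\mathbb N}$, and $g$ exposes $0$ in it. Thus $A=\bar x-M\subset K$ is weakly compact and convex, and $\bar x$ is an exposed point of $A$ that is not a point of continuity.

Apply Theorem 1 in the closed span $Y$ of $A$. This is a separable Fréchet space, so it has a separating sequence of functionals. By the Hahn-Banach theorem, the resulting cone has a base in $X$, and $PS(A,C)$ is the same in $Y$ and in $X$.

The last assertion follows from Šmulian's theorem and the weak compactness of the closed convex hull of a weakly null sequence. $\square$

The finite dimension of $F$ is needed in Theorem 1. In $\ell_2\times R$ take $A=\{(x,0):\|x\|_1\le1\}$. This set is an exposed face of itself, and its centre $0$ is not a point of continuity. Suppose that $0$ is efficient. Then every $a\in A$ is efficient, because $a-c\in A$ implies $-c/2\in A$. The points $\big(n^{-1}(e_1+\dots+e_n),0\big)$ are points of continuity, since on the unit ball of $\ell_1$ coordinatewise convergence to a unit vector is $\ell_1$-convergence. These points tend to $0$, so $0\in\mathrm{cl}\,PS(A,C)$ by (W).

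We turn to normal cones. A seminorm $p$ is *monotone* if $p(c)\le p(c+c')$ for all $c,c'\in C$. The cone is *normal* if the continuous monotone seminorms generate the topology. Equivalently, $c_\alpha,c'_\alpha\in C$ and $c_\alpha+c'_\alpha\to0$ imply $c_\alpha\to0$ (see [13, V.3]).

To measure the failure of continuity we use a local form of Szlenk's index [15]. Let $s$ be a continuous seminorm and $\delta>0$. Put $A_0=A$. Let $A_{k+1}$ consist of those $x\in A$ which are weak limits of nets $(x_\alpha)\subset A_k$ with $s(x_\alpha-x)>\delta$. These sets decrease. Define
$$N_s(\bar x,\delta)=\sup\{k:\bar x\in A_k\},\qquad M_k=\bar x-A_k .$$
So $\bar x$ is a point of continuity exactly when $N_s(\bar x,\delta)=0$ for all $s$ and $\delta$.

Call $s$ *superreflexive* if the completion $X_s$ of $X/\ker s$ is superreflexive, that is, if all its ultrapowers are reflexive.

In the next three lemmas, $A$ is weakly compact and convex, $C$ is a cone, and $\bar x\in E(A,C)$. Thus $M\cap C=\{0\}$. Let $I$ be the directed set of all continuous seminorms, and write $d_i(z)=\inf_{c\in C}i(z-c)$ for $i\in I$. The first lemma is a penalty form of the familiar argument with dilated cones.

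**Lemma 1.** *For every $y\in M$ and $i\in I$ there is $x\in P$ with $d_i(x-y)\le1$.*

**Proof.** Take $f_0\in C^{\#}$ and $\lambda>\max f_0(M)-\min f_0(M)$. The set
$$D=\{g\in X^*: g\ge0\text{ on }C,\ |g|\le\lambda i\}$$
is convex and weak$^*$ compact. The Hahn-Banach theorem gives $\min_{g\in D}g(z)=-\lambda d_i(z)$.

By the minimax theorem [14], the separately continuous and separately affine function $f_0(x)+g(x-y)$ has a saddle point $(x,g)$ on the product of the compact convex sets $M$ and $D$. The point $x$ maximizes $f_0+g\in C^{\#}$ on $M$, so $x\in P$. Moreover $f_0(y)\le f_0(x)-\lambda d_i(x-y)$, which gives the estimate. $\square$

Fix an integer $L\ge1$ and an ultrafilter $\mathcal U$ on $I$ containing all sets $\{i:i\ge j\}$. For bounded real functions on $I^L$ write
$$\mathrm{Lim}=\lim_{i_1,\mathcal U}\cdots\lim_{i_L,\mathcal U}.$$
This is the limit along an ultrafilter $\mathcal U^L$ on $I^L$.

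An *array* is a map $x:I^L\to X$ with bounded range. For a continuous seminorm $p$ put $|x|_p=\mathrm{Lim}\,p(x)$. Write $x\succeq y$ if $\mathrm{Lim}\,d_j(x-y)=0$ for every $j\in I$. The arrays $x\succeq0$ are closed under addition and under multiplication by nonnegative scalars. A monotone $p$ satisfies $p(y)\le p(x)+2d_p(y)+d_p(x-y)$, and therefore
$$x\succeq y\succeq0\quad\Longrightarrow\quad |x|_p\ge|y|_p . \tag{6}$$

For nonempty $\sigma\subset\{1,\dots,L\}$, let $K_\sigma$ be the set of $M$-valued arrays $x\succeq0$ that depend only on the variables $i_k$ with $k\in\sigma$. These sets are convex, contain $0$, and increase with $\sigma$. Let
$$\Delta=\Big\{\theta\in R^L_+:\sum\theta_k=1\Big\},\qquad \sigma(\theta)=\{k:\theta_k>0\}.$$

**Lemma 2.** *Let $p\le s$ be continuous seminorms, with $p$ monotone and $s$ superreflexive. Let $r=\inf p(P)$ and $0<\eta<r/2$. There is a piecewise affine map $\Phi$ from $\Delta$ to the arrays such that*
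$$\Phi(\theta)\in K_{\sigma(\theta)},\qquad |\Phi(\theta)|_p>r-2\eta\qquad\text{for all }\theta\in\Delta .$$

**Proof.** Given $y\in K_\sigma$, fix $k\in\sigma$. Apply Lemma 1 to each value $y(i_1,\dots,i_L)$ and the seminorm $i_k$, letting the choice depend only on this pair. We obtain a $P$-valued array $y^+$. For $j\in I$ and $i_k\ge nj$ we have $d_j(y^+-y)\le1/n$. Hence
$$y^+\succeq y,\qquad y^+\in K_\sigma,\qquad |y^+|_p\ge r. \tag{7}$$

We construct triangulations $\mathcal T_n$ of $\Delta$ and maps $\Phi_n$, affine on each simplex of $\mathcal T_n$, with $\Phi_n(\theta)\in K_{\sigma(\theta)}$. Start with $\Phi_0=0$ and the trivial triangulation.

Let $\mathcal T_{n+1}$ be a subdivision of $\mathcal T_n$ so fine that $|\Phi_n(\theta)-\Phi_n(\theta')|_p\le\eta$ whenever $\theta,\theta'$ lie in one of its simplices. At each vertex $v$ of $\mathcal T_{n+1}$ put $\Phi_{n+1}(v)=\Phi_n(v)^+\in K_{\sigma(v)}$, and extend affinely.

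Write $\theta=\sum\lambda_vv$ in a simplex of $\mathcal T_{n+1}$, with all $\lambda_v>0$. Then $\sigma(v)\subset\sigma(\theta)$, so $\Phi_{n+1}(\theta)\in K_{\sigma(\theta)}$. Since $\Phi_n$ is also affine on this simplex,
$$\Phi_{n+1}(\theta)-\Phi_n(\theta)=\sum\lambda_v\big(\Phi_n(v)^+-\Phi_n(v)\big)\succeq0. \tag{8}$$

By (6) and (8), the compact sets $Z_n=\{\theta:|\Phi_n(\theta)|_p\le r-2\eta\}$ decrease. It suffices to prove that one of them is empty. Otherwise they have a common point $\theta$. Put $x_n=\Phi_n(\theta)$. In (8) some $\lambda_v$ is at least $1/L$, and $|\Phi_n(v)|_p\le r-\eta$. From (6)–(8) we get
$$|x_{n+1}-x_n|_p\ge\eta/L\qquad\text{for all } n. \tag{9}$$

The $x_n$ define a bounded sequence in the ultrapower of $X_s$ along $\mathcal U^L$, which is reflexive. So a subsequence converges weakly there. By Mazur's theorem there are an index $n$, a convex combination $w$ of $x_0,\dots,x_n$, and a convex combination $w'$ of $x_{n+1},x_{n+2},\dots$ such that $|w'-w|_s<\eta/L$. On the other hand, $w'-w\succeq x_{n+1}-x_n\succeq0$. By (6) and (9), $|w'-w|_p\ge\eta/L$. This contradicts $p\le s$. $\square$

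For an $M$-valued array $x$ define $E_Lx=x$ and, going downwards,
$$E_{k-1}x(i_1,\dots,i_{k-1})=\text{weak-}\lim_{i_k,\mathcal U}E_kx(i_1,\dots,i_k),\qquad D_kx=E_kx-E_{k-1}x .$$
Each $E_kx$ takes values in $M$ and is affine in $x$. If $x$ does not depend on $i_k$, then $D_kx=0$.

If $x\succeq0$, then $f(E_0x)=\mathrm{Lim}\,f(x)\ge0$ for every $f\in X^*$ that is nonnegative on $C$. Hence $E_0x\in M\cap C$, that is, $E_0x=0$.

**Lemma 3.** *Under the assumptions of Lemma 2, there is an $M$-valued array $x$ such that*
$$E_0x=0,\qquad |x|_p>r-2\eta,\qquad |D_1x|_s=\dots=|D_Lx|_s .$$
*If this common value exceeds $\delta$, then $N_s(\bar x,\delta)\ge L$.*

**Proof.** The sets
$$F_k=\Big\{\theta\in\Delta: |D_k\Phi(\theta)|_s=\max_j|D_j\Phi(\theta)|_s\Big\}$$
are closed. Since $D_j\Phi(\theta)=0$ for $j\notin\sigma(\theta)$, every $\theta$ belongs to some $F_k$ with $k\in\sigma(\theta)$. The Knaster-Kuratowski-Mazurkiewicz lemma [8] states that closed sets with this covering property have a common point $\theta$. Take $x=\Phi(\theta)$.

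For the last assertion, let $\Omega_L\in\mathcal U^L$ be the set on which $s(D_kx)>\delta$ for all $k$. Going downwards, put
$$\Omega_{k-1}=\big\{(i_1,\dots,i_{k-1}):\{i_k:(i_1,\dots,i_k)\in\Omega_k\}\in\mathcal U\big\}.$$
The empty tuple belongs to $\Omega_0$. Each element of $\Omega_k$ extends to an element of $\Omega_L$, so $s(D_kx)>\delta$ on $\Omega_k$ for $k\ge1$. Downward induction now shows that $E_kx\in M_{L-k}$ on $\Omega_k$. In particular $0=E_0x\in M_L$. $\square$

We can now prove the density estimate.

**Theorem 2.** *Let $A$ be a weakly compact convex subset of $X$, let $C$ be a cone, and let $\bar x\in E(A,C)$. Let $p\le s$ be continuous seminorms, with $p$ monotone and $s$ superreflexive. Suppose that $1\le q<\infty$, $K>0$, and*
$$\limsup_\alpha s(x+z_\alpha)^q\le s(x)^q+K\limsup_\alpha s(z_\alpha)^q \tag{10}$$
*for every $x\in X$ and every bounded weakly null net $(z_\alpha)$. Then, for every $\delta>0$,*
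$$\inf_{y\in PS(A,C)}p(y-\bar x)^q\le K\delta^q\big(N_s(\bar x,\delta)+1\big). \tag{11}$$
*In particular, let $X$ be $\ell_q$ with $1<q<\infty$, or a Hilbert space with $q=2$. If $C$ is normal and*
$$\liminf_{\delta\to0}\delta^qN_{\|\cdot\|}(\bar x,\delta)=0,$$
*then $\bar x\in\mathrm{cl}\,PS(A,C)$.*

**Proof.** Put $r=\inf p(P)$. We may assume that $r>0$ and that $L=N_s(\bar x,\delta)+1$ is finite. For $0<\eta<r/2$, take the array $x$ of Lemma 3. By the choice of $L$, we have $|D_kx|_s\le\delta$ for all $k$.

For fixed $i_1,\dots,i_{k-1}$, the vectors $D_kx$ converge weakly to $0$ along $\mathcal U$. Applying (10) and then taking the remaining limits, we get
$$|E_kx|_s^q\le|E_{k-1}x|_s^q+K|D_kx|_s^q .$$
Summing over $k$ gives $(r-2\eta)^q\le|x|_s^q\le KL\delta^q$. Letting $\eta\to0$ proves (11).

In $\ell_q$ and in Hilbert space, the norm satisfies (10) with $K=1$, and in fact with equality. For a normal cone there is an equivalent monotone norm $p\le\|\cdot\|$. The last assertion follows. $\square$

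We record an upper bound for the index. Suppose that $s\le s'=\|T\cdot\|$, where $T:X\to\ell_{q'}$ is continuous and linear and $1<q'<\infty$. Put $R=\sup s'(M)$. The equality in (10) for $\ell_{q'}$ shows by induction that $s'(m)^{q'}\le R^{q'}-k\delta^{q'}$ for $m\in M_k$. Therefore
$$N_s(\bar x,\delta)\le(R/\delta)^{q'}. \tag{12}$$

**Example 1.** The estimate (11) is sharp in $\ell_q$, $1<q<\infty$. We use the set introduced for $q=2$ in [3, Proposition 3.7]. Let $C$ be the natural cone, $\bar x=0$ and $A=-M$, where
$$M=\{x\in\ell_q:\|x\|\le1,\ x_1+x_n^2\le0\text{ for all }n\ge2\}.$$
Then $M\cap C=\{0\}$. A nonzero $x\in M$ with $\|x\|<1$ is not maximal, because $x_1<0$ and a distant coordinate can be increased slightly. Also $0\notin P$, since each $f\in C^{\#}$ is positive at $\varepsilon e_2-\varepsilon^2e_1\in M$ for small $\varepsilon>0$.

So, with $p=s=\|\cdot\|$, the left side of (11) equals $1$. By (12), the right side is at most $1+\delta^q$.

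**Example 2.** Normality cannot be omitted from the last assertion of Theorem 2. Let $A$ be the closed convex hull of the unit vectors in $\ell_2$. The argument for (12), carried out with the $\ell_1$-norm and coordinatewise convergence, gives $N_{\|\cdot\|}(x,\delta)\le1/\delta$ for all $x\in A$. Hence density holds for $A$ and every normal cone. But $0$ is an exposed point of $A$ and is not a point of continuity. By Theorem 1, density fails for some cone with nonempty interior.

Finally we apply Theorem 2 to a class of Fréchet spaces. It includes the Köthe echelon spaces of order $q$, $1<q<\infty$, and all separable Fréchet spaces defined by Hilbert seminorms.

**Theorem 3.** *Let $X$ be a Fréchet space whose topology is defined by an increasing sequence of seminorms $s_n(x)=\|T_nx\|$, where $T_n:X\to\ell_{q_n}$ is linear and $1<q_n<\infty$. The following are equivalent:*

(i) *density holds for every closed bounded convex set and every normal cone;*

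(ii) *no infinite-dimensional subspace of $X$ is isomorphic to a Banach space.*

**Proof.** We use two standard facts about $\ell_q$ [9, Chapters 1 and 2]. A weakly null sequence with norms bounded away from zero has a subsequence equivalent to the unit vector basis. Every infinite-dimensional closed subspace contains a copy of $\ell_q$.

Suppose that $Y\subset X$ is an infinite-dimensional Banach subspace. Some $s_n$ is an equivalent norm on $Y$, so $Y$ contains a copy of $\ell_{q_n}$. Place Example 1 in this copy. The cone is closed and normal in $X$. By the Hahn-Banach theorem it has a base in $X$, and the positive proper efficient points are unchanged. Thus (i) fails.

Conversely, suppose that $C$ is normal, $A$ is closed, bounded and convex, and $\bar x\in E(A,C)\setminus\mathrm{cl}\,PS(A,C)$. The space $X$ embeds as a closed subspace of $\prod\ell_{q_n}$. Hence $A$ is weakly compact and weakly metrizable. By normality there is a continuous monotone seminorm $p$ with $r=\inf p(P)>0$. After rescaling, $p\le s_n$ for some $n$.

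For $m\ge n$, apply (11) with $s=s_m$ and $K=1$, and apply (12) with $s'=s_{m+1}$. With $R_{m+1}=\sup s_{m+1}(M)$ we obtain
$$(r/\delta)^{q_m}-1\le N_{s_m}(\bar x,\delta)\le(R_{m+1}/\delta)^{q_{m+1}}\qquad(\delta>0).$$
Letting $\delta\to0$ yields
$$q_n\le q_{n+1}\le q_{n+2}\le\cdots. \tag{13}$$

Moreover, $N_{s_n}(\bar x,\delta)\ge1$ for $\delta<r$. So $M$ contains a weakly null sequence $(y_j)$ with $\inf_j s_n(y_j)>0$. After a diagonal selection, $(T_ny_j)$ is equivalent to the unit vector basis of $\ell_{q_n}$, and for each $m>n$ a tail of $(T_my_j)$ is equivalent to that of $\ell_{q_m}$. By (13), for each $m\ge n$ there are constants $B_m,B'_m$ such that
$$s_m\Big(\sum a_jy_j\Big)\le B_m\|a\|_{q_m}\le B_m\|a\|_{q_n}\le B'_m\,s_n\Big(\sum a_jy_j\Big)$$
for all finitely supported $a$. Thus $s_n$ defines the topology of the closed span of $(y_j)$, and (ii) fails. $\square$

**Corollary 3.** *Let $1\le q<\infty$, and give $\ell_{q+}=\bigcap_{r>q}\ell_r$ its usual Fréchet topology. In this space density holds for every closed bounded convex set and every normal cone, in particular for the natural cone.*

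**Proof.** The topology is defined by the increasing norms $\|\cdot\|_{q+1/n}$. Their exponents decrease strictly, so (13) is impossible. $\square$

The space $\ell_{q+}$, studied in [10], is reflexive. Its unit vectors lie in the natural cone and converge to zero weakly but not strongly. So the conclusion of [4, Lemma 1] fails for this cone, and it has no bounded base. By Corollary 2, density fails in $\ell_{q+}$ for some cone and some weakly compact convex set. By Corollary 3, that cone cannot be normal.
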